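# Exact Learning of the Risk-constrained Linear Quadratic Regulator from Finitely Many Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search for the risk-constrained linear quadratic regulator sees the plant only through the long-run costs of affine policies, and it reaches the optimum only in the limit. We show that finitely many exact cost values suffice. We assume known weights satisfying the standard conditions, a positive definite noise covariance, and a known ball of stabilizing gains of any radius. First, for every controllable plant with $n$ states and $m$ inputs, a randomized algorithm recovers the system matrices, the noise mean and covariance, and the risk function exactly. It uses $O(n^4+mn)$ evaluations and polynomially many arithmetic operations. The method also shows that, for $n\ge4$, the set of stabilizing gains alone determines a controllable plant up to sign. Second, if computation is free, then $\Theta(n(n+m))$ evaluations are necessary and sufficient for a deterministic learner to find the exact optimum on every stabilizable plant. Finally, for controllable plants and noise with a finite fourth moment, the reconstruction from rollouts of length $T$ has error of order $T^{-1/2}$, with an instance-dependent constant.

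## 1. Introduction

The linear quadratic regulator (LQR) minimizes an expected cost and gives no special attention to rare, large disturbances. Tsiamis et al. (2020) addressed this by constraining the predictive variance of the state penalty. In the average-cost version of their problem, the optimal policy is an affine state feedback (Zhao et al., 2021a).

When the model is unknown, one may search over policies directly. For the LQR this converges globally despite non-convexity (Fazel et al., 2018). Accuracy $\epsilon$ is reached with $\tilde O(\epsilon^{-2})$ noisy one-point evaluations (Malik et al., 2019), or with $O(\log(1/\epsilon))$ two-point evaluations (Mohammadi et al., 2020). Zhao and You (2021) brought this approach to the risk-constrained problem. They proved strong duality and designed a primal-dual random search whose oracle reports only long-run average costs. Later work refines the analysis (Zhao et al., 2021b) and treats structured gains (Kwon et al., 2022), ergodic risk (Talebi and Li, 2025) and actor-critic updates (Li and Malikopoulos, 2025).

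These guarantees are asymptotic, or they involve a number of steps that grows with the accuracy and with the conditioning of the plant. A cost oracle is usually regarded as less informative than state-input trajectories, from which the model can be estimated (Dean et al., 2017; Mania et al., 2019). Tu and Recht (2019) compare particular algorithms of the two kinds. To our knowledge, it has not been determined what the cost oracle itself reveals, or how many calls to it are needed.

In this paper, we answer both questions for the oracle of Zhao and You (2021). There are three difficulties. The learner never observes a state or an input, so there is no regression to run. The cost is a rational function of high degree in many variables, so direct interpolation involves exponentially many coefficients. Finally, fitting a model to the cost values is a non-convex problem.

Our contributions are as follows.

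1. For every controllable plant, $O(n^4+mn)$ exact evaluations at stabilizing policies yield the model through a sequence of linear systems (Theorem 7). The count involves no accuracy, condition number or stability margin. The key is that the denominator of the cost has very few linear symmetries, and that their eigenvectors encode the plant.
2. For $n\ge4$, two controllable plants with the same stabilizing gains agree up to sign (Theorem 6).
3. Over stabilizable plants, the deterministic query complexity of exact optimization is $\Theta(n(n+m))$ (Theorem 8). With one input, the policy has $n+1$ parameters, yet order $n^2$ queries are needed.
4. On finite rollouts, the reconstruction converges at rate $T^{-1/2}$ under a fourth-moment condition (Theorem 9). We do not bound the constant in this rate.

We use several earlier ideas. Recovering a denominator from restrictions to lines is due to Kaltofen and Trager (1990). Finding hidden coordinates from the Lie algebra of a polynomial is the method of Kayal (2012). The coordinates we recover are those of the stability simplex of Fam and Meditch (1978). The upper bound in Theorem 8 follows the dimension count of Sontag (2002).

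## 2. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
The noise is i.i.d. with mean $\bar w$, covariance $W$ and a finite fourth moment. Put $M_3=\mathbb E[(w_t-\bar w)(w_t-\bar w)^\top Q(w_t-\bar w)]$.

A policy $X=[K\ \ l]$ applies $u_t=-Kx_t+l$. Let $\mathcal K$ be the set of gains for which $A-BK$ has spectral radius less than one, and let $\mathcal S=\mathcal K\times\mathbb R^m$. Following Zhao and You (2021), the risk-constrained LQR is
$$
\begin{aligned}
\underset{X\in\mathcal S}{\text{minimize}}\quad &J(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)\\
\text{subject to}\quad &J_c(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(4x_t^\top QWQx_t+4x_t^\top QM_3)\le\bar\rho .
\end{aligned}\tag{2}
$$

**Assumption 1.** We have $Q\succeq0$, $R\succ0$ and $W\succ0$, and $(A,Q^{1/2})$ is observable. The learner knows $Q$, $R$, $\bar\rho$ and a ball $\mathcal B=\{K:\|K-K_0\|_F<r\}\subset\mathcal K$ with $r>0$.

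The radius $r$ plays the role of the smoothing radius in random search. It may be arbitrarily small.

A *query* at $X\in\mathcal S$ returns $J(X)$ and $J_c(X)$. A query outside $\mathcal S$ returns $+\infty$. This is the oracle of Zhao and You (2021), since their infinite-horizon time averages equal their expectations almost surely by the ergodic theorem. Operations are counted in exact real arithmetic. Finite horizons are treated in Section 4.3.

For $K\in\mathcal K$, write $A_K=A-BK$ and define $P_K$ and $\Sigma_K$ by
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=W+A_K\Sigma_KA_K^\top .$$
Let $C(K)=\operatorname{tr}(P_KW)=\operatorname{tr}((Q+K^\top RK)\Sigma_K)$. The stationary means are $\bar x=(I-A_K)^{-1}(Bl+\bar w)$ and $\bar u=l-K\bar x$. Then
$$J=C(K)+\bar x^\top Q\bar x+\bar u^\top R\bar u,\qquad J_c=4\operatorname{tr}\big(QWQ(\Sigma_K+\bar x\bar x^\top)\big)+4\bar x^\top QM_3. \tag{3}$$

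Slater's condition means that $J_c(\tilde X)<\bar\rho$ for some $\tilde X\in\mathcal S$. Under this condition, Zhao and You (2021) show that the optimal value of (2) is
$$J^*=\max_{\mu\ge0}\min_{X\in\mathcal S}\big\{J(X)+\mu(J_c(X)-\bar\rho)\big\}. \tag{4}$$
With a known model, (2) is solved by Riccati equations and a scalar search over $\mu$ (Zhao et al., 2021a).

## 3. Structure of the Cost Function

In this section, we locate the plant inside the function $J$. The offset reveals the steady-state response, and the poles in the gain reveal the dynamics. Assumption 1 is in force, except in Theorem 6, which involves no cost. Proofs are in the appendices.

### 3.1 Dependence on the offset

Fix $K_1\in\mathcal K$ and put
$$F=A-BK_1,\quad V=(I-F)^{-1},\quad G=VB,\quad \Gamma=G^\top QG+(I-K_1G)^\top R(I-K_1G).$$

**Proposition 1 (Offset).** We have $\Gamma\succ0$. There are vectors $x_\circ,u_\circ$ with $\bar w=(I-A)x_\circ-Bu_\circ$ such that, for all $[K\ \ l]\in\mathcal S$,
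$$J(K,l)=C(K)+x_\circ^\top Qx_\circ+u_\circ^\top Ru_\circ+(l-u_\circ-Kx_\circ)^\top\Gamma_K(l-u_\circ-Kx_\circ), \tag{5}$$
where $\Gamma_K=(I+(K-K_1)G)^{-\top}\,\Gamma\,(I+(K-K_1)G)^{-1}$.

### 3.2 Poles of the cost

We need the following form of the standard coercivity property.

**Lemma 2 (Coercivity).** Let $(A_j,B_j,W_j)\to(A,B,W)$, and let $K_j$ stabilize $(A_j,B_j)$. If the corresponding costs $C_j(K_j)$ are bounded, then $(K_j)$ is bounded and all its limit points lie in $\mathcal K$.

Fix $p\in\mathbb R^m$ and put
$$b=Bp,\qquad g=Vb=Gp,\qquad h=Vg,\qquad f(\delta)=C(K_1+p\delta^\top).$$
For the rest of the section, suppose that $(F,b)$ is controllable. If $(A,B)$ is controllable, this holds for some $(K_1,p)$ (Heymann, 1968). It then holds for almost every $(K_1,p)$, since it amounts to the nonvanishing of a polynomial.

Let $\chi(z)=\det(zI-F)$ and $\pi(z)=\operatorname{adj}(zI-F)b$. Define $\alpha_0,\dots,\alpha_n\in\mathbb R^{n+1}$ by
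$$\begin{bmatrix}\chi(z)\\ \pi(z)\end{bmatrix}=\sum_{k=0}^n\alpha_k\,(z-1)^k(z+1)^{n-k}. \tag{6}$$
By controllability, the entries of $\pi$ form a basis of the polynomials of degree less than $n$. Hence the $\alpha_k$ form a basis of $\mathbb R^{n+1}$. Comparing leading coefficients gives $\sum_k\alpha_k=e_0:=(1,0,\dots,0)^\top$.

The ordered basis determines $(F,b)$, as the unique solution of the linear equations
$$(zI-F)\pi(z)=\chi(z)b. \tag{7}$$
Uniqueness holds because $\chi$ and the entries of $\pi$ are linearly independent.

For $\xi=(\tau,\delta)\in\mathbb R\times\mathbb R^n$, put $a_k=\alpha_k^\top\xi$. Let $s_1,\dots,s_n$ be the roots of $\sum_ka_ks^k$, and define
$$D_n=a_n^{n-1}\prod_{i<j}(-s_i-s_j),\qquad H(\xi)=H_n(a_0,\dots,a_n)=a_0a_nD_n. \tag{8}$$
By Orlando's formula, $D_n$ is the Hurwitz determinant of order $n-1$ (Gantmacher, 1959). For example, $D_1=1$, $D_2=a_1$ and $D_3=a_1a_2-a_0a_3$. The polynomial $H$ is homogeneous of degree $n+1$.

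**Proposition 3 (Denominator).** There is a polynomial $N$ of degree at most $2n+2$, coprime to $H(1,\cdot)$, such that $f(\delta)=N(\delta)/H(1,\delta)$. If $F-b\delta^\top$ is stable, then for almost every $v\in\mathbb R^n$ the polynomials $N(\delta+tv)$ and $H(1,\delta+tv)$ in $t$ are coprime, and the latter has degree $n+1$.

We also write $f$ for this rational function outside the stabilizing set.

**Proposition 4 (Residue).** For almost every $v$, the function $t\mapsto f(tv)$ has a simple pole at $t_v=-1/(v^\top g)$. Its residue $\varrho(v)$ satisfies
$$(v^\top g)^2\varrho(v)\,v^\top h=v^\top Sv,\qquad S=\tfrac12(p^\top\Gamma p)\,VWV^\top\succ0. \tag{9}$$
Any pair $(\tilde h,\tilde S)$, with $\tilde S$ symmetric, that satisfies the same identity in $v$ is a scalar multiple of $(h,S)$.

### 3.3 Symmetries of the denominator

Let $\Lambda$ be the matrix with $\Lambda\alpha_k=k\alpha_k$ for $k=0,\dots,n$. The next lemma characterizes it by linear equations.

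**Lemma 5 (Symmetries).**

(a) Suppose that $\xi^\top Y\nabla H(\xi)=cH(\xi)$ for all $\xi$. Then $Y\alpha_k=y_k\alpha_k$ for scalars $y_k$ such that $\sum_ky_k=c$ and $y_{k+2}-y_k$ does not depend on $k$.

(b) The matrix $\Lambda$ is the only solution of
$$\xi^\top\Lambda\nabla H(\xi)=\tfrac{n(n+1)}2H(\xi)\quad\text{for all }\xi, \tag{10}$$
$$\Lambda\begin{bmatrix}1\\g\end{bmatrix}=0,\qquad(\Lambda-I)\begin{bmatrix}0\\h\end{bmatrix}\in\operatorname{span}\begin{bmatrix}1\\g\end{bmatrix}. \tag{11}$$

The polynomial $H$ describes the stability boundary. Part (a) therefore has a consequence that does not depend on the cost.

**Theorem 6.** Let $n\ge4$. If two controllable pairs $(A,B)$ and $(\tilde A,\tilde B)$ of the same dimensions have the same set of stabilizing gains, then $(\tilde A,\tilde B)=\pm(A,B)$.

Thus, for such plants, any criterion that is finite exactly on the stabilizing gains determines $(A,B)$ up to sign.

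The restriction on $n$ is needed. For $m=1$ and $n=2$, stability means that all $a_k$ are positive. For $n=3$, it requires in addition that $a_1a_2>a_0a_3$. In both cases, exchanging $\alpha_1$ and $\alpha_2$ gives another plant with the same stabilizing gains. The equations (11), which use cost values, remove this ambiguity and the sign.

## 4. Exact Learning Algorithm for the Risk-constrained LQR

In this section, we turn these properties into an algorithm. We then determine the query complexity and treat finite rollouts.

### 4.1 Reconstruction of the model

Two formulas read off the terms of (5). Let $e_i$ denote standard basis vectors, put $\varepsilon=r/4$, and define $d_j(K)=J(K,e_j)+J(K,-e_j)-2J(K,0)$. By (5),
$$d_j(K_1\pm\varepsilon e_je_i^\top)=\frac{2\Gamma_{jj}}{(1\pm\varepsilon G_{ij})^2}.$$
Consequently,
$$G_{ij}=\frac{d_j(K_1)}{4\varepsilon}\left(\frac1{d_j(K_1+\varepsilon e_je_i^\top)}-\frac1{d_j(K_1-\varepsilon e_je_i^\top)}\right). \tag{12}$$
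Equation (5) also gives
$$J(K,-e_j)-J(K,e_j)=4e_j^\top\Gamma_K(u_\circ+Kx_\circ). \tag{13}$$
Once $G$, $x_\circ$ and $u_\circ$ are known, a query at $(K,0)$ yields $C(K)$ through (5).

The subroutine $\mathrm{Line}(\delta,v)$ obtains $f(\delta+t_iv)$ in this way at $3n+4$ equally spaced points $t_i\in[0,1]$. It returns the polynomials solving the linear system
$$\tilde N(t_i)=f(\delta+t_iv)\tilde H(t_i),\qquad \deg\tilde N\le2n+2,\quad\deg\tilde H\le n+1,\quad\tilde H(0)=1. \tag{14}$$
The poles are thus found by extrapolation, and no destabilizing policy is applied.

Finally, $\bar x=G(\bar u+K_1\bar x)+V\bar w$ for every stabilizing policy. Hence there are $\beta\in\mathbb R^m$ and $\beta_0\in\mathbb R$ with
$$4\bar x^\top QM_3=\beta^\top(\bar u+K_1\bar x)+\beta_0. \tag{15}$$
By (3) and (15), the tuple $\theta=(A,B,W,\bar w,\beta,\beta_0)$ specifies problem (2).

> **Algorithm 1: Reconstruction from cost evaluations**
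>
> Draw $K_1$ uniformly from $\{\|K-K_0\|_F<r/2\}$ and $p$ uniformly from the unit ball. Random vectors below are independent and uniform in the ball of radius $r/4$ in $\mathbb R^n$.
>
> **Step 1: steady state.** Compute $G$ by (12). Apply (13) at $K_1$ and at $K_1+\varepsilon e_1e_i^\top$, $i=1,\dots,n$, to obtain $x_\circ$ and $u_\circ$. Set $g=Gp$.
>
> **Step 2: residues.** For $n(n+3)/2$ random vectors $v$, call $\mathrm{Line}(0,v)$ and compute $\varrho(v)=\tilde N(t_v)/\tilde H'(t_v)$. Solve (9) at these vectors for a multiple $(\tilde h,\tilde S)$ of $(h,S)$. Normalize it by $v_0^\top\tilde h=1$ for a further random vector $v_0$.
>
> **Step 3: symmetry.** For each of $(n+1)^2$ random vectors $\delta$, call $\mathrm{Line}(\delta,v)$ for $n$ random vectors $v$. Compute $\nabla H/H$ at $\xi=(1,\delta)$ from
> $$v^\top\nabla_\delta H/H=\tilde H'(0),\qquad \xi^\top\nabla H/H=n+1 .$$
> Solve for $\Lambda$ using (10), divided by $H$, at these points, together with (11) with $\tilde h$ in place of $h$.
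>
> **Step 4: dynamics.** Set $\alpha_k=\prod_{j\ne k}\frac{\Lambda-jI}{k-j}\,e_0$ and obtain $F$ from (6) and (7). Set $B=(I-F)G$, $A=F+BK_1$ and $\bar w=(I-A)x_\circ-Bu_\circ$.
>
> **Step 5: noise and risk.** Solve $\operatorname{tr}(P_KW)=C(K)$ for symmetric $W$, using $n(n+1)/2$ uniform random gains in $\mathcal B$. Obtain $\beta$ and $\beta_0$ from (3), (15) and the values of $J_c$ at $(K_1,0),(K_1,e_1),\dots,(K_1,e_m)$.

**Theorem 7.** Suppose that Assumption 1 holds and $(A,B)$ is controllable. With probability one, Algorithm 1 returns $\theta$ exactly. It makes $O(n^4+mn)$ queries, all of which have gains in $\mathcal B$ and can be chosen before any answer is seen. Its number of arithmetic operations is polynomial in $n$ and $m$.

After the reconstruction, (2) is a known-model problem for every tolerance $\bar\rho$, and no further query is needed. Only $m+1$ values of $J_c$ are used. If $M_3$ is known to vanish, as for symmetric noise, then risk-neutral costs alone determine the solution of (2).

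Controllability cannot simply be dropped from Theorem 7. Take $n=3$, $B=e_1$, $Q=I$, $R=1$, standard Gaussian noise and $A=\operatorname{diag}(0,\pm\Omega/2)$, where $\Omega$ is the planar rotation by a right angle. Every linear combination of the last two states has the same autocovariance for both signs. The two plants therefore have the same $J$ and $J_c$.

### 4.2 Query complexity

We now count queries only, and we allow every plant satisfying Assumption 1.

**Theorem 8.**

(a) Fix $Q$, $R$ and $\mathcal B$, and let $q=3n^2+2mn+5n+1$. Almost every $q$-tuple of policies in $\mathcal B\times\mathbb R^m$ has the following property. Any two instances that satisfy Assumption 1 and give the same answers at these policies have the same $\mathcal S$, $J$ and $J_c$. In particular, they have the same optimal policies.

(b) Let $Q=I$, $R=I$, $\bar\rho>0$ and $\mathcal B=\{\|K\|_F<1/2\}$. Suppose that a deterministic, possibly adaptive, method returns an exactly optimal policy on every instance with Gaussian noise that satisfies Assumption 1 and Slater's condition. Then on some such instance it makes at least
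$$\max\left\{\frac{(n-1)(n-2)}{12},\ \frac{mn}{2}\right\}$$
queries, even if it may query outside $\mathcal B$.

Thus, in the worst case, finding the optimal policy takes as many queries as learning the whole cost function, up to a constant factor. Part (a) provides no efficient decoder. The quadratic term in (b) is proved with plants that are stabilizable but not controllable.

### 4.3 Finite rollouts

Now replace each answer by the average of the corresponding stage cost over $T$ steps from a fixed initial state. Solve the linear systems in Algorithm 1 by least squares, and call the output $\hat\theta$.

**Theorem 9.** Suppose that Assumption 1 holds and $(A,B)$ is controllable. For almost every draw of the queries, there is a constant $c$ such that, for all $\epsilon\in(0,1)$ and $T\ge c/\epsilon$, with probability at least $1-\epsilon$,
$$\|\hat\theta-\theta\|\le \frac c{\sqrt{\epsilon T}} .$$
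If Slater's condition holds, $c$ can be chosen so that, on the same event, the estimated problem has an optimal policy, and every such policy $\hat X$ satisfies
$$\hat X\in\mathcal S,\qquad J(\hat X)\le J^*+\frac c{\sqrt{\epsilon T}},\qquad J_c(\hat X)\le\bar\rho+\frac c{\sqrt{\epsilon T}} .$$

The noise need not be bounded, and the number of policies tried does not grow with the accuracy. The constant depends on the instance and on the draw. It may be very large, because rational extrapolation can be ill-conditioned. We do not claim a sample bound that is polynomial in the dimension.

## 5. An Example

Let $F=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, $b=e_2$, $K_1=0$, $p=1$, $Q=W=I$ and $R=1$. Solving the Lyapunov equation gives
$$f(\delta)=\frac{3(1+\delta_1^2)(1+\delta_1)}{(1+\delta_1+\delta_2)(1-\delta_1)(1+\delta_1-\delta_2)} .$$
The offset gives $g=(1,1)^\top$. The residue satisfies
$$(v_1+v_2)^2\varrho(v)=\frac{3\big(v_1^2+(v_1+v_2)^2\big)}{2(2v_1+v_2)},$$
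so $h$ is proportional to $(2,1)^\top$. Equations (10) and (11) then yield
$$\alpha_0=\tfrac14(1,1,1)^\top,\qquad\alpha_1=\tfrac12(1,-1,0)^\top,\qquad\alpha_2=\tfrac14(1,1,-1)^\top .$$
By (6), $\chi(z)=z^2$ and $\pi(z)=(1,z)^\top$, and (7) returns $(F,b)$.

Here the $\alpha_k$ are visible as the linear factors of the denominator. For $n\ge3$, only $\alpha_0$ and $\alpha_n$ appear in this way, and the symmetry equation supplies the others.

## 6. Conclusion

We have shown that, under Assumption 1, exact cost evaluations give the model of a controllable plant in polynomially many arithmetic operations. Over stabilizable plants, the deterministic query complexity of solving the risk-constrained LQR exactly is $\Theta(n(n+m))$.

It remains open whether the optimal query count can be attained in polynomial time, and whether the quadratic lower bound holds for controllable single-input plants. A numerically stable version of the reconstruction would also be of interest.

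## References

- J. Bu, A. Mesbahi and M. Mesbahi. On topological and metrical properties of stabilizing feedback gains: the MIMO case. arXiv:1904.02737, 2019.
- S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. arXiv:1710.01688, 2017.
- A. Fam and J. Meditch. A canonical parameter space for linear systems design. *IEEE Transactions on Automatic Control*, 23(3), 1978.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- F. R. Gantmacher. *The Theory of Matrices*, volume 2. Chelsea, 1959.
- M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13(6), 1968.
- E. Kaltofen and B. Trager. Computing with polynomials given by black boxes for their evaluations. *Journal of Symbolic Computation*, 9(3), 1990.
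- N. Kayal. Affine projections of polynomials. *STOC*, 2012.
- K. Kwon, L. Ye, V. Gupta and H. Zhu. Model-free learning for risk-constrained linear quadratic regulator with structured feedback in networked systems. arXiv:2204.01779, 2022.
- W. Li and A. A. Malikopoulos. Actor-critic learning for risk-constrained linear quadratic regulation. arXiv:2510.22267, 2025.
- D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett and M. Wainwright. Derivative-free methods for policy optimization: guarantees for linear quadratic systems. *AISTATS*, 2019.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826, 2019.
- H. Mohammadi, M. Soltanolkotabi and M. R. Jovanović. On the linear convergence of random search for discrete-time LQR. *IEEE Control Systems Letters*, 5(3), 2020.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.
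- S. Talebi and N. Li. Ergodic-risk constrained policy optimization: the linear quadratic case. arXiv:2503.05878, 2025.
- A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro and G. J. Pappas. Risk-constrained linear-quadratic regulators. *CDC*, 2020.
- S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*, 2019.
- F. Zhao and K. You. Primal-dual learning for the model-free risk-constrained linear quadratic regulator. *L4DC*, 2021. arXiv:2011.10931.
- F. Zhao, K. You and T. Başar. Infinite-horizon risk-constrained linear quadratic regulator with average cost. arXiv:2103.15363, 2021a.
- F. Zhao, K. You and T. Başar. Global convergence of policy gradient primal-dual methods for risk-constrained LQRs. arXiv:2104.04901, 2021b.

## Appendix A. Proofs in Sections 3.1 and 3.2

### A.1 Proof of Proposition 1

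Put $\nu=\bar u+K_1\bar x$. The steady-state equation reads $\bar x=F\bar x+B\nu+\bar w$. Hence
$$\bar x=G\nu+V\bar w,\qquad \bar u=(I-K_1G)\nu-K_1V\bar w .$$
So $\bar x^\top Q\bar x+\bar u^\top R\bar u$ is a quadratic function of $\nu$ alone, with quadratic part $\nu^\top\Gamma\nu$.

Suppose that $\nu^\top\Gamma\nu=0$, and let $x=G\nu$. Then $Qx=0$ and $\nu=K_1x$, so $x=Fx+B\nu=Ax$. Observability gives $x=0$, and then $\nu=0$. Thus $\Gamma\succ0$.

Let $\nu_\circ$ minimize the quadratic function, and let $(x_\circ,u_\circ)$ be the corresponding pair. It satisfies $(I-A)x_\circ-Bu_\circ=\bar w$. Since $l=\bar u+K\bar x$,
$$l-u_\circ-Kx_\circ=(I+(K-K_1)G)(\nu-\nu_\circ).$$
The matrix on the right is invertible, because its determinant is $\det(I-A_K)/\det(I-F)$. Substituting into (3) proves (5). ∎

### A.2 Proof of Lemma 2

Since $W\succ0$, the Lyapunov solutions $P_j$ are bounded. So are the gains, since $K_j^\top RK_j\preceq P_j$. A limit point $(K,P)$ satisfies $P\succeq0$ and $P=Q+K^\top RK+A_K^\top PA_K$.

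If $A_Kx=\lambda x$ with $|\lambda|\ge1$, then
$$0\ge(1-|\lambda|^2)x^*Px=x^*(Q+K^\top RK)x .$$
Hence $Qx=0$, $Kx=0$ and $Ax=\lambda x$. Observability gives $x=0$. ∎

### A.3 Properties of $H$

The product $\prod_{i<j}(-s_i-s_j)$ is symmetric and has degree $n-1$ in each root. Therefore $D_n$ is a homogeneous polynomial of degree $n-1$ in $a_0,\dots,a_n$, and it is not divisible by $a_n$.

With $H_0(a)=a$, we have three identities:
$$H_n(a_n,\dots,a_0)=H_n(a_0,\dots,a_n), \tag{16}$$
$$(H_n/a_0)\big|_{a_0=0}=H_{n-1}(a_1,\dots,a_n), \tag{17}$$
$$H_n(a_0,ta_1,\dots,t^na_n)=t^{n(n+1)/2}H_n(a_0,\dots,a_n). \tag{18}$$
For (16), replace each $s_i$ by $1/s_i$ and use $\prod_i(-s_i)=a_0/a_n$. For (17), set $s_n=0$ and use $\prod_{i<n}(-s_i)=a_1/a_n$. For (18), replace each $s_i$ by $s_i/t$.

For $n\ge2$, the polynomial $D_n$ is irreducible. Indeed, setting $a_n=1$ turns a factorization of $D_n$ into a factorization of $\prod_{i<j}(-s_i-s_j)$ into symmetric polynomials. A nonconstant symmetric factor contains one, hence all, of the forms $s_i+s_j$. The other factor of $D_n$ is then a multiple of a power of $a_n$, so it is constant.

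None of $a_0$, $a_n$, $D_n$ is a multiple of $\tau=\sum_ka_k$. Hence $H(1,\cdot)$ has degree $n+1$. Its irreducible factors are the restrictions of $a_0$, $a_n$ and, when $n\ge2$, $D_n$. They are distinct.

By (6), the characteristic polynomial of $F-b\delta^\top$ is
$$\chi(z)+\delta^\top\pi(z)=\sum_ka_k(z-1)^k(z+1)^{n-k},\qquad \xi=(1,\delta).$$
Every monic real polynomial of degree $n$ arises from exactly one $\delta$. If its roots are $\lambda_i\ne-1$, then $s_i=(\lambda_i-1)/(\lambda_i+1)$, and
$$-s_i-s_j=\frac{2(1-\lambda_i\lambda_j)}{(1+\lambda_i)(1+\lambda_j)} .$$
Evaluating at $z=\pm1$ and using continuity, we obtain for every $\delta$
$$a_0=2^{-n}\prod_i(1-\lambda_i),\quad a_n=2^{-n}\prod_i(1+\lambda_i),\quad D_n=2^{-n(n-1)/2}\prod_{i<j}(1-\lambda_i\lambda_j). \tag{19}$$

### A.4 Proof of Proposition 3

Consider the operator $\mathcal T_\delta(\Sigma)=\Sigma-(F-b\delta^\top)\Sigma(F-b\delta^\top)^\top$ on symmetric matrices. Its determinant is $\prod_{i\le j}(1-\lambda_i\lambda_j)$. By (19), this is a nonzero constant times $H(1,\delta)$.

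The range of $\mathcal T_\delta-\mathcal T_0$ lies in the $n$-dimensional space $\{by^\top+yb^\top:y\in\mathbb R^n\}$. In a suitable fixed basis, only $n$ rows of $\mathcal T_\delta$ depend on $\delta$, each with degree at most two. All its minors therefore have degree at most $2n$. Cramer's rule and $C(K)=\operatorname{tr}((Q+K^\top RK)\Sigma_K)$ give $f=N/H(1,\cdot)$ with $\deg N\le2n+2$.

Now choose $\delta$ with closed-loop spectrum
$$\{1,0,\dots,0\},\qquad\{-1,0,\dots,0\},\qquad\text{or, if }n\ge2,\quad\{\mathrm i,-\mathrm i,0,\dots,0\}.$$
By (19), exactly one factor vanishes at each of these points, namely $a_0$, $a_n$ and $D_n$ respectively. Each point is a limit of stabilizing points. If the vanishing factor divided $N$, then $f$ would be bounded nearby, contradicting Lemma 2. So $N$ and $H(1,\cdot)$ are coprime.

Their common complex zeros form a set of codimension at least two. This set does not contain any stabilizing $\delta$. The directions of the lines through such a $\delta$ that meet it therefore lie in a proper algebraic set. Finally, the coefficient of $t^{n+1}$ in $H(1,\delta+tv)$ is $H(0,v)$, which is a nonzero polynomial in $v$. ∎

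### A.5 Proof of Proposition 4

At $\xi=(1,tv)$ we have $a_0=2^{-n}\chi(1)(1+tv^\top g)$, which vanishes at $t_v$. By the codimension argument above, $a_nD_n$ does not vanish there for almost every $v$. By (19), $F-t_vbv^\top$ then has the simple eigenvalue $1$, and its square is the only product of two eigenvalues that equals $1$.

The right and left eigenvectors are $g$ and $v^\top V$. Their product is $v^\top h$, which is nonzero since the eigenvalue is simple. Let $\lambda(t)$ and $\Pi(t)$ be the eigenvalue and its spectral projector near $t_v$. First-order perturbation gives
$$\Pi(t_v)=\frac{g\,v^\top V}{v^\top h},\qquad\lambda'(t_v)=-\frac{(v^\top g)^2}{v^\top h}.$$

Let $\Sigma(t)=\mathcal T_{tv}^{-1}(W)$. Then $\Pi\Sigma\Pi^\top=\Pi W\Pi^\top/(1-\lambda^2)$. The other three blocks of $\Sigma$ with respect to $\Pi$ and $I-\Pi$ solve linear equations that stay nonsingular at $t_v$. They are therefore bounded, and the residue of $\Sigma$ is
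$$\frac{\Pi W\Pi^\top}{-2\lambda'}\bigg|_{t_v}=\frac{v^\top VWV^\top v}{2(v^\top g)^2\,v^\top h}\,gg^\top .$$
At $K=K_1+t_vpv^\top$ we have $Kg=K_1g-p$, so $g^\top(Q+K^\top RK)g=p^\top\Gamma p>0$. This proves (9).

If $(\tilde h,\tilde S)$ satisfies the same identity, then $(v^\top Sv)(v^\top\tilde h)=(v^\top\tilde Sv)(v^\top h)$ for all $v$. Since $S\succ0$, the condition $v^\top h=0$ implies $v^\top\tilde h=0$. Hence $\tilde h=ch$ for a scalar $c$, and then $\tilde S=cS$. ∎

## Appendix B. Proofs in Section 3.3

### B.1 Proof of Lemma 5

(a) The map $\partial\varphi=\xi^\top Y\nabla\varphi$ is a derivation that preserves each space of homogeneous polynomials. It satisfies $\partial a_k=(Y\alpha_k)^\top\xi$.

Suppose that $\varphi$ and $\psi$ are coprime and homogeneous, and that $\partial(\varphi\psi)=c\varphi\psi$. Then $\varphi$ divides $\psi\,\partial\varphi$, and hence $\partial\varphi$. So $\varphi$ is an eigenvector of $\partial$. The same holds for $\psi$, and the two eigenvalues sum to $c$.

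By (17), this applies to $H_n=a_0\cdot(H_n/a_0)$. Thus $\partial a_0=y_0a_0$, and $\partial$ descends to polynomials modulo $a_0$. There it has the eigenvector $H_{n-1}(a_1,\dots,a_n)$, with eigenvalue $c-y_0$. By induction,
$$\partial a_k\in y_ka_k+\operatorname{span}(a_0,\dots,a_{k-1}),\qquad\sum_ky_k=c .$$
By (16), the same argument from the other end gives $\partial a_k\in\operatorname{span}(a_k,\dots,a_n)$. Hence $\partial a_k=y_ka_k$, that is, $Y\alpha_k=y_k\alpha_k$.

Now use (16) and (17) to remove variables from both ends. For $0\le k\le n-3$, this shows that
$$H_3(a_k,\dots,a_{k+3})=a_ka_{k+3}(a_{k+1}a_{k+2}-a_ka_{k+3})$$
is an eigenvector of $\partial$. Hence $y_{k+1}+y_{k+2}=y_k+y_{k+3}$, which is the last assertion.

(b) Differentiating (18) at $t=1$ shows that $\Lambda$ satisfies (10).

The left side of (6) equals $\chi(z)\,(1,(zI-F)^{-1}b)$. Its value and derivative at $z=1$ give
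$$\operatorname{span}(\alpha_0)=\operatorname{span}\{(1,g)\},\qquad\operatorname{span}(\alpha_0,\alpha_1)=\operatorname{span}\{(1,g),(0,h)\}.$$
Thus $(0,h)=c_0\alpha_0+c_1\alpha_1$ with $c_1\ne0$, and (11) follows.

Let $Y$ be the difference of two solutions. Part (a) applies with $c=0$, and (11) gives $y_0=y_1=0$. If $n\ge2$, it follows that $y_k=\lfloor k/2\rfloor y_2$. Then $\sum_ky_k=0$ forces $y_2=0$. So $Y=0$. ∎

### B.2 Proof of Theorem 6

Choose a stabilizing $K_1$ and a vector $p$ for which both single-input pairs are controllable. Almost every choice works. Mark the objects of the second plant with tildes.

The two plants have the same set of stabilizing $\delta$. By (19), $\tilde H(1,\cdot)$ vanishes on the boundary of this set. Each irreducible factor of $H(1,\cdot)$ vanishes on an $(n-1)$-dimensional part of that boundary. These parts consist of the characteristic polynomials obtained by multiplying a monic stable polynomial by $z-1$, by $z+1$, or by $z^2-2z\cos\omega+1$.

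Coprime polynomials cannot share a zero set of dimension $n-1$. So all three factors divide $\tilde H(1,\cdot)$. The degrees agree, and therefore $\tilde H$ is a nonzero multiple of $H$.

By Lemma 5(a), $\tilde\Lambda$ is diagonal in the basis $(\alpha_k)$. Its eigenvalues are distinct, so each $\alpha_k$ is a multiple of $\tilde\alpha_{\sigma(k)}$ for a permutation $\sigma$ of $\{0,\dots,n\}$. Both bases sum to $e_0$, so $\alpha_k=\tilde\alpha_{\sigma(k)}$. Lemma 5(a) also shows that $\sigma(k+2)-\sigma(k)$ is constant. By symmetry, $\sigma^{-1}$ has the same property.

The only linear factors of $H$ are $a_0$ and $a_n$, so $\{\sigma(0),\sigma(n)\}=\{0,n\}$. Changing the sign of $(\tilde F,\tilde b)$ reverses the order of the $\tilde\alpha_k$. We may thus assume that $\sigma(0)=0$ and $\sigma(n)=n$.

Then $\sigma$ increases with step $\sigma(2)$ along the even indices and along the odd indices. So the value $1$ is taken at index $1$ or at index $2$. If $\sigma(1)=1$, then $\sigma(n)=n$ forces the step to be $2$, and $\sigma$ is the identity. Otherwise $\sigma(2)=1$.

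In either case $\sigma(2)\le2$, and likewise $\sigma^{-1}(2)\le2$. But $\sigma(2)=1$ gives $\sigma(4)=2$, that is, $\sigma^{-1}(2)=4$. Hence $\sigma$ is the identity.

By (7), $(\tilde A-\tilde BK_1,\tilde Bp)=\pm(A-BK_1,Bp)$ for almost every $(K_1,p)$ with $K_1$ stabilizing. One sign occurs on a set of positive measure. The corresponding affine identities then hold everywhere, which proves the theorem. ∎

## Appendix C. Proof of Theorem 7

We use an elementary interpolation fact. Let $\mathcal V$ be a space of rational functions of dimension at most $k$, and draw $k$ independent points from distributions with densities. Then, almost surely, only the zero function in $\mathcal V$ vanishes at all of them. Indeed, while the subspace vanishing at the earlier points is nonzero, the next point lowers its dimension almost surely.

Condition on $(K_1,p)$. Almost surely $(F,b)$ is controllable. We show that each linear system in the algorithm has the intended quantity as its unique solution.

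*Step 1.* Equation (12) gives $G$, and hence $\Gamma$ and $\Gamma_K\succ0$. Equation (13) then gives $u_\circ+Kx_\circ$ at the $n+1$ listed gains. Their differences give $x_\circ$, and $u_\circ$ follows.

*The subroutine.* Let $(\tilde N,\tilde H)$ solve (14). The polynomial
$$\tilde N(t)H(1,\delta+tv)-N(\delta+tv)\tilde H(t)$$
has degree at most $3n+3$ and has $3n+4$ roots, so it vanishes. By Proposition 3, $H(1,\delta+tv)$ divides $\tilde H$ and has degree $n+1$. Therefore
$$\tilde H(t)=\frac{H(1,\delta+tv)}{H(1,\delta)},\qquad\tilde N(t)=\frac{N(\delta+tv)}{H(1,\delta)} .$$
This pair does solve (14).

*Step 2.* Apply the interpolation fact to the functions $v\mapsto(v^\top g)^2\varrho(v)v^\top\tilde h-v^\top\tilde Sv$. They form a space of dimension at most $n(n+3)/2$. By Proposition 4, the sampled equations force $(\tilde h,\tilde S)$ to be a multiple of $(h,S)$. Almost surely $v_0^\top h\ne0$, so the normalization selects one nonzero multiple.

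*Step 3.* At each point, the $n$ directions almost surely form a basis. Together with Euler's identity $\xi^\top\nabla H=(n+1)H$, they determine $\nabla H/H$.

Apply the interpolation fact to the functions $\delta\mapsto(\xi^\top Y\nabla H/H)|_{\xi=(1,\delta)}$, indexed by matrices $Y$. By homogeneity, the sampled equations are then equivalent to (10). Condition (11) is linear in $\Lambda$ and one auxiliary scalar, and it is unchanged when $h$ is rescaled. Lemma 5(b) gives uniqueness.

*Step 4.* The displayed products are the spectral projectors of $\Lambda$, and $e_0=\sum_k\alpha_k$. So the $\alpha_k$ are recovered. Equation (7) gives $F$. The formulas for $B$, $A$ and $\bar w$ follow from the definitions and Proposition 1.

*Step 5.* By the interpolation fact, it suffices to show that a symmetric $Z$ vanishes if $\operatorname{tr}(P_KZ)=0$ on $\mathcal B$. Since $P_K$ is rational in $K$, this identity holds on all of $\mathcal K$.

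Let $K_*$ be the LQR gain and let $R_*=R+B^\top P_{K_*}B\succ0$. Completing the square in the Riccati equation gives
$$P_K-P_{K_*}=(K-K_*)^\top R_*(K-K_*)+A_K^\top(P_K-P_{K_*})A_K .$$
Put $Z_K=\sum_{t\ge0}A_K^tZ(A_K^\top)^t$. It follows that
$$\operatorname{tr}\big((K-K_*)^\top R_*(K-K_*)Z_K\big)=0\qquad\text{on }\mathcal K.$$
Take $K=K_*+te_1y^\top$, divide by $t^2$ and let $t\to0$. This gives $y^\top Z_{K_*}y=0$ for every $y$. So $Z_{K_*}=0$, and $Z=Z_{K_*}-A_{K_*}Z_{K_*}A_{K_*}^\top=0$.

At $K=K_1$ we have $\bar u+K_1\bar x=l$. Hence the last $m+1$ queries give $\beta_0$ and $\beta$.

*Complexity.* Step 1 uses $O(mn)$ queries. Steps 2 and 3 make $O(n^3)$ calls to $\mathrm{Line}$, each with $O(n)$ queries. Step 5 uses $O(n^2+m)$ queries. All queried gains lie in $\mathcal B$, and no query depends on an answer. The computation consists of polynomially many matrix products and linear systems of polynomial size. ∎

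## Appendix D. Proof of Theorem 8

### D.1 Upper bound

The tuples $(A,B,W,\bar w,M_3)$ satisfying Assumption 1 form a semialgebraic set of dimension at most
$$d=n^2+mn+\tfrac{n(n+1)}2+2n .$$
Note that $q=2d+1$. Let $\mathcal U=\mathcal B\times\mathbb R^m$, which has dimension $k=m(n+1)$. By (3), $J$ and $J_c$ are rational in the parameters and the policy.

Call two instances distinguishable if their answers differ somewhere on $\mathcal U$. This is a semialgebraic condition. For a distinguishable pair, the policies at which the answers agree form a set of dimension at most $k-1$.

Consider the set of distinguishable pairs together with $q$ policies at which they agree. It has dimension at most $2d+q(k-1)=qk-1$. Its projection to $\mathcal U^q$ is therefore a null set. Outside this null set, equal answers imply equal rational functions $J$ and $J_c$.

It remains to compare the two stabilizing sets $\mathcal K$ and $\tilde{\mathcal K}$. Their intersection is open and nonempty. On it, $\tilde C(K)\le\tilde J(K,0)=J(K,0)$. By Lemma 2, the intersection is thus relatively closed in $\mathcal K$. The set of stabilizing state-feedback gains is connected (Bu et al., 2019), so $\mathcal K\subset\tilde{\mathcal K}$. Symmetry gives equality. ∎

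### D.2 Lower bound

Suppose that the method never uses more than $q$ queries. An adversary maintains a smooth manifold $\mathcal M$ of instances consistent with its answers.

To *fix* a smooth scalar function $\varphi$, the adversary proceeds as follows. If $d\varphi$ vanishes on $\mathcal M$, it passes to a connected component. Otherwise, it passes to a nonempty level set of $\varphi$ within $\{d\varphi\ne0\}$. In both cases $\varphi$ becomes constant, and each new tangent space is the old one intersected with $\ker d\varphi$.

In both families below the noise is centered Gaussian. Its covariance is small enough that the LQR optimum satisfies the risk constraint strictly.

**The bound $mn/2$.** Let $A=I/2$, fix $W$, and let $B$ range over a small neighborhood of zero. At $B=0$ the Riccati solution is $\frac43I$. The optimal gain is a smooth function of $B$, equal to $\frac23B^\top+o(\|B\|)$. It is therefore injective near zero.

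If a query stabilizes no instance in $\mathcal M$, answer $+\infty$. Otherwise, pass to the open subset of instances that it stabilizes, and fix both answers. Each query lowers the dimension by at most two. If $2q<mn$, two instances with different optimal gains remain. Hence $q\ge mn/2$.

**The bound $(n-1)(n-2)/12$.** We may assume $n\ge3$. Write $x_t=(y_t,\eta_t)\in\mathbb R^{n-1}\times\mathbb R$ and consider
$$y_{t+1}=w_t^y,\qquad\eta_{t+1}=\phi^\top y_t+u_{t,1}+w_t^\eta,\qquad W=\operatorname{diag}(U,\sigma^2).$$
The other inputs do not affect the state. The map
$$(U,\phi,\sigma^2)\ \mapsto\ M=\begin{bmatrix}U&-U\phi\\-\phi^\top U&\phi^\top U\phi+\sigma^2\end{bmatrix}$$
is a diffeomorphism onto the positive definite $n\times n$ matrices. We use $M$ as the coordinate on instances.

Let $u_{t,1}=-\kappa^\top y_t-k\eta_t+l_1$. The policy is stabilizing if and only if $|k|<1$. In that case
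$$\bar x=\Big(0,\frac{l_1}{1+k}\Big),\qquad\Sigma_K=\operatorname{diag}\left(U,\ \frac{(\kappa,1)^\top M(\kappa,1)}{1-k^2}\right).$$
Thus, for a given query, $J$ is an affine function of $M$. Moreover,
$$J_c=4\operatorname{tr}(U^2)+4\sigma^2\big((\Sigma_K)_{nn}+\bar x_n^2\big).$$
We also have
$$J\ge\operatorname{tr}U+\frac{1+k^2}{1-k^2}\big(\sigma^2+(\kappa-\phi)^\top U(\kappa-\phi)\big)+\kappa^\top U\kappa ,$$
with equality when the offset and the other inputs vanish. So an optimal policy has $k=0$ and $\kappa=\phi/2$. The method must therefore determine $\phi$.

The adversary starts from a small open set of instances and fixes $\operatorname{tr}(U^2)$ and $\sigma^2$. The differential $d\phi$ still has rank $n-1$. For each stabilizing query, it then fixes the two affine functions $J$ and $(\Sigma_K)_{nn}$, one at a time. This determines both answers. After each operation, it passes to the open subset on which $d\phi$ has maximal rank.

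This rank falls by at most one per operation, and it must end at zero. Put $j=\lfloor n/3\rfloor$, and consider a moment at which the rank is $j-1$.

Let $\mathcal Z$ be the span of the gradients of the affine functions fixed so far, with respect to the trace inner product. Then $\dim\mathcal Z\le2q$, and $\mathcal Z$ is the same at every point of $\mathcal M$. The normal space of $\mathcal M$ is spanned by $\mathcal Z$ and the gradients of $\operatorname{tr}(U^2)$ and $\sigma^2$.

Put $\zeta=(\phi,1)$, so that $M\zeta=\sigma^2e_n$. Along a tangent vector $\dot M$ we have $\dot M\zeta=-M\dot\zeta$. The vectors $\dot M\zeta$ therefore span a space of dimension $j-1$. For each $v$ orthogonal to this space, the matrix
$$\zeta\odot v:=\zeta v^\top+v\zeta^\top$$
is normal to $\mathcal M$. Since $\mathcal Z$ has codimension at most two in the normal space, the subspace
$$E_\zeta=\{v:\zeta\odot v\in\mathcal Z\}$$
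has dimension at least $n-j-1$. This holds at every point of $\mathcal M$.

The values of $\zeta$ on $\mathcal M$ contain a $(j-1)$-dimensional manifold in an affine hyperplane that avoids the origin. We may thus choose linearly independent values $\zeta_0,\dots,\zeta_{j-1}$.

Let $\Pi_i$ be the orthogonal projector onto the orthogonal complement of $\zeta_0,\dots,\zeta_{i-1}$. The map $Z\mapsto\Pi_iZ\Pi_i$ annihilates $\zeta_s\odot E_{\zeta_s}$ for $s<i$. It maps $\zeta_i\odot E_{\zeta_i}$ onto $(\Pi_i\zeta_i)\odot(\Pi_iE_{\zeta_i})$. Since $\Pi_i\zeta_i\ne0$, this image has dimension at least $n-j-1-i$.

Adding these subspaces of $\mathcal Z$ one at a time gives
$$2q\ge\dim\mathcal Z\ge\sum_{i=0}^{j-1}(n-j-1-i)=j\Big(n-\frac12-\frac{3j}2\Big)\ge\frac{(n-2)(n-1)}6 .$$
The last step uses $(n-2)/3\le j\le n/3$. ∎

## Appendix E. Proof of Theorem 9

*Error of the answers.* Fix a queried policy. Its closed loop is stable, so $\sup_t\mathbb E\|x_t\|^4<\infty$. Each stage cost is a quadratic polynomial $\varphi(x_t)$.

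The state $x_{t+k}$ equals $A_K^kx_t$ plus a term independent of $x_t$. Hence, for some $\gamma<1$,
$$|\operatorname{Cov}(\varphi(x_t),\varphi(x_{t+k}))|=O(\gamma^k)$$
uniformly in $t$. Also, $\mathbb E\varphi(x_t)$ converges geometrically to its stationary value. Each time average thus has mean squared error $O(1/T)$.

The number of queries is fixed. By Markov's inequality, the vector of all errors has norm $O(1/\sqrt{\epsilon T})$ with probability at least $1-\epsilon$.

*Error of the model.* Appendix C shows that, at the exact answers, every linear system in Algorithm 1 has full column rank and every divisor is nonzero. With least squares, the output is therefore a rational function of the answers that is regular at the exact answers. It is Lipschitz in a neighborhood of them. This proves the first claim.

*Error of the policy.* For $\theta'$ near $\theta$, let $\mathcal S^{\theta'}$, $J^{\theta'}$ and $J_c^{\theta'}$ be the stabilizing set and the functions given by (3) and (15). Let $\tilde X$ be a Slater policy, and put
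$$\mathcal C(\theta')=\{X\in\mathcal S^{\theta'}:J^{\theta'}(X)\le J(\tilde X)+1\}.$$

Observability and $W\succ0$ persist on a small closed ball around $\theta$. Consider the pairs $(\theta',X)$ with $\theta'$ in this ball and $X\in\mathcal C(\theta')$. They form a compact set: Lemma 2 controls the gains, and the positive definite quadratic term in (5) controls the offsets.

Hence a compact neighborhood $\mathcal C_0\subset\mathcal S$ of $\mathcal C(\theta)$ contains $\mathcal C(\theta')$ for all $\theta'$ close to $\theta$. Put $e=\|\hat\theta-\theta\|$. For small $e$, we have $\mathcal C_0\subset\mathcal S^{\hat\theta}$, and smoothness gives
$$|J^{\hat\theta}-J|\le c_1e,\qquad|J_c^{\hat\theta}-J_c|\le c_1e\qquad\text{on }\mathcal C_0 .$$

By (4), the true optimal value is a finite convex function of the tolerance on $(J_c(\tilde X),\infty)$. It is therefore Lipschitz near $\bar\rho$.

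For small $e$, let $X_e$ be optimal for the true problem with tolerance $\bar\rho-c_1e$. It exists and lies in $\mathcal C(\theta)$, because $\tilde X$ is feasible for that tolerance. It is feasible for the estimated problem, and
$$J^{\hat\theta}(X_e)\le J^*+c_2e\le J(\tilde X)+1 .$$
By compactness, the estimated problem has an optimal policy. Every such policy $\hat X$ lies in $\mathcal C(\hat\theta)\subset\mathcal C_0\subset\mathcal S$. Consequently,
$$J(\hat X)\le J^*+(c_1+c_2)e,\qquad J_c(\hat X)\le\bar\rho+c_1e .$$
Combining these bounds with the first claim and enlarging $c$ completes the proof. ∎
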